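# When Is Background SHAP Linear? A Dichotomy for All Tree Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

*Background SHAP* explains a prediction by filling in missing features from a background dataset. For $n$ consumers and $m$ background rows, existing exact algorithms for tree ensembles either take time proportional to $nm$, or are linear in $n+m$ but exponential in the tree depth $D$. Wettenstein, Nadel and Boker asked whether the exponential term can be removed.

We settle this question for each ensemble separately, up to the complexity of one classical problem. Let an ensemble have $N$ leaves, and let $d$ be the largest number of features that interact in it. We prove that Background SHAP on this fixed ensemble and counting orthogonal vectors in dimension $d$ reduce to each other, with overhead $2^{3\sqrt{d\log N}}$ times a polynomial. Under the Orthogonal Vectors Conjecture, we obtain a dichotomy. A family of ensembles has a linear-time algorithm if $d=O(\log N)$, and it has no truly subquadratic algorithm otherwise. The dichotomy extends to all semivalues and their pairwise interaction indices.

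We also prove, with no conjecture, that the term $2^D$ is optimal in two classes of algorithms that contain Woodelf and Woodelf-HD. For example, in one of them, shrinking the data from $2^D$ to $2^{(1-\delta)D}$ rows saves a factor of at most $2^{9\delta^2D}\operatorname{poly}(D)$.

## 1 Introduction

Tree ensembles are a standard choice for tabular data, and their predictions are commonly explained with SHAP values (Lundberg et al. 2020). Often a whole dataset is explained at once, against a background with millions of rows. We study the cost of this batch computation.

### 1.1 Background SHAP

Let $f:\mathbb R^h\to\mathbb R$ be a sum of $T$ trees with threshold splits, each with depth at most $D$ and at most $L$ leaves. The row $(x_S,z_{\bar S})$ takes the features in $S$ from $x$ and the others from $z$.

**Definition 1 (Background Characteristic Function).** For a consumer $x$ and background rows $z^1,\dots,z^m$,
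$$M_x(S)=\frac1m\sum_{i=1}^m f(x_S,z^i_{\bar S}),\qquad S\subseteq[h].$$

Background SHAP asks for the Shapley values of $M_x$ for each of $n$ consumers.

Lundberg et al. (2020) compute them in $O(nmTLD)$ time. PLTreeSHAP (Zern, Broelemann, and Kasneci 2023) replaced $nm$ by $n+m$, at the price of a factor $3^D$. Woodelf (Nadel and Wettenstein 2026) expresses the game as a weighted sum of cubes, called a WDNF. It supports every linear metric and computes Shapley values in $O(mTL+nTLD+TL3^DD)$ time.

Woodelf-HD (Wettenstein, Nadel, and Boker 2026) lowers the last term to $TL2^DD^2$. Its authors call it the "ultimate goal" either to find an $O(m+n)$ algorithm that is polynomial in $D$, or to rule one out. For Path-Dependent SHAP, $O(nTLD)$ time is already possible at any depth (Yu et al. 2022).

Low interaction order has been exploited through Fourier representations (Gorji, Amrollahi, and Krause 2025) and studied for black-box models (Uribarri and Matakos 2026). Here the trees are visible, and an algorithm may be designed for one particular model.

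### 1.2 Orthogonal Vectors

**Definition 2 (Disjointness Counting).** The problem $\mathrm{DC}(e)$ receives sets $A_1,\dots,A_n,B_1,\dots,B_m\subseteq[e]$. For each $A_i$, it returns the number of indices $j$ with $A_i\cap B_j=\emptyset$.

Orthogonal Vectors (OV) takes $m=n$ and asks only whether some count is positive. The *OV Conjecture* (Williams 2005; Abboud, Williams, and Yu 2015) says that for every $\varepsilon>0$ there is a $c$ such that OV in dimension $c\log n$ cannot be solved in $O(n^{2-\varepsilon})$ time. Refutations of the Strong Exponential Time Hypothesis were announced in October 2026, but the OV Conjecture remains open (see Chukhin 2026).

A subset-sum table solves $\mathrm{DC}(e)$ in $(n+m+2^e)\operatorname{poly}(e)$ time. Improving on Alman and Li (2025), Ye (2026) counts orthogonal pairs with $O(1.2^e)$ counter operations per set. Yao, Wang, and Liu (2026) interpolate between these two bounds.

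### 1.3 Paper Outline and Our Contribution

Sects. 2 and 3 observe that a single leaf is a disjointness counting problem. The difficulty is to pass from one leaf to an arbitrary fixed ensemble, whose leaves may cancel each other and whose weights we cannot choose. Sects. 4–6 give two structural results that overcome it. Our main theorems appear in Sects. 7–9:

- **An equivalence for every ensemble.** Background SHAP on an ensemble of interaction order $d$ is equivalent to $\mathrm{DC}(d)$ (Theorem 5). This uses no conjecture.
- **A dichotomy.** Under the OV Conjecture, the best exponent of $n+m$ for a family of ensembles is either 1 or 2. It is 1 exactly when the interaction order is logarithmic in the model size (Theorem 7).
- **A metric-generic criterion.** The same theorem classifies every semivalue and every corresponding pairwise interaction index, jointly with the model.
- **Optimality of the base 2.** In two circuit models, no algorithm runs in time $(n+m+c^D)\operatorname{poly}(D)$ with $c<2$ (Theorems 8 and 9).

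Our lower bound for unrestricted algorithms is conditional. By Theorem 5, making it unconditional would prove the corresponding lower bound for disjointness counting. The proofs appear in Appendices A–D.

## 2 From Leaves to Disjoint Sets

A *box* is a product $R=R_1\times\dots\times R_h$ of nonempty intervals. It *constrains* feature $j$ if $R_j\neq\mathbb R$. Its *width* is the number of features it constrains. Every reachable leaf is a box of width at most $D$, so
$$f=\sum_{\ell=1}^N w_\ell\,\mathbf 1_{R^\ell},\qquad N\le TL.$$

We assume that $f$ is not constant and that $N\ge2$. Logarithms are binary, and $\operatorname{poly}$ without an argument denotes a polynomial in $N$ and $h$. We count exact arithmetic operations. All numbers we compute have bit length polynomial in $\log(n+m)$ and in the descriptions of the model and the metric.

Fix a box $R$, a consumer $x$ and a background row $z$. Their *violation sets* are
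$$A=\{j:x_j\notin R_j\},\qquad B=\{j:z_j\notin R_j\}.$$
These are the zeros of the decision patterns used by Woodelf-HD. The row $(x_S,z_{\bar S})$ lies in $R$ exactly when
$$B\subseteq S\quad\text{and}\quad A\cap S=\emptyset. \tag{1}$$
As a function of $S$, this condition is a *cube*, that is, a conjunction of literals. It is satisfiable exactly when $A$ and $B$ are disjoint.

## 3 Beyond Shapley Values

For a game $M$ and disjoint sets $I,S$, let $\Delta_IM(S)=\sum_{I'\subseteq I}(-1)^{|I\setminus I'|}M(S\cup I')$.

**Definition 3 (Metric and Reach).** Let $q\in\{1,2\}$, and let $p_0,\dots,p_{h-q}$ be nonnegative rationals, not all zero. They define a *metric* that assigns to each set $I$ of $q$ features the value
$$\psi_I(M)=\sum_{S\subseteq[h]\setminus I}p_{|S|}\,\Delta_IM(S).$$
The metric is *regular* if every $p_s$ is positive. Its *reach* is
$$r=\max\{\min(s,\,h-q-s):p_s>0\}.$$

Up to scaling, these are the semivalues (Dubey, Neyman, and Weber 1981) and the pairwise cardinal-probabilistic interaction indices (Fujimoto, Kojadinovic, and Marichal 2006). Shapley values, Banzhaf values and both kinds of interaction values are regular. Centered partial dependence, $M(\{i\})-M(\emptyset)$, has reach 0.

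We write $\mathrm{BG}(f,\psi)$ for the task of computing all the values $\psi_I(M_x)$ for all consumers.

Consider the cube in Formula 1 with $A\cap B=\emptyset$. Its value $\psi_I$ is zero unless $I\subseteq A\cup B$. In that case, counting the coalitions of each size that satisfy its remaining literals gives
$$\psi_I=(-1)^{|I\cap A|}\,\omega(|A\setminus I|,|B\setminus I|),\qquad \omega(a,b)=\sum_{s=b}^{h-q-a}p_s\binom{h-q-a-b}{s-b}. \tag{2}$$
For the Shapley value, this is the cube formula of Woodelf and of marginal contribution nets (Ieong and Shoham 2005).

## 4 Interaction Order

**Definition 4 (Interaction Order).** For $U\subseteq[h]$ and rows $y,y'$, the *mixed difference* is
$$\Delta_Uf(y,y')=\sum_{S\subseteq U}(-1)^{|U\setminus S|}f(y'_S,y_{\bar S}).$$
The set $U$ is *interacting* if this is nonzero for some $y,y'$, called its *witnesses*. The *interaction order* $d$ is the largest size of an interacting set.

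For a single box,
$$\Delta_U\mathbf 1_R(y,y')=\prod_{j\in U}\bigl(\mathbf 1_{R_j}(y'_j)-\mathbf 1_{R_j}(y_j)\bigr)\prod_{j\notin U}\mathbf 1_{R_j}(y_j). \tag{3}$$
This vanishes unless $R$ constrains all of $U$, so $d\le D$.

The order depends only on the function $f$. For instance, a tree that counts the negative values among $k$ features has depth at least $k$ and order 1. On the other hand, Formula 3 shows that $d$ equals the largest width of a leaf for all weight vectors outside a hyperplane.

**Lemma 1.** The order $d$, an interacting set of size $d$, and its witnesses can be found in $\operatorname{poly}$ time.

**Lemma 2.** For every interacting set $U$, some leaf of width at most $d+\log N$ constrains all of $U$.

## 5 Removing Excess Depth

An ensemble of low order may contain very wide boxes whose high-order parts cancel. We now rewrite it using narrow boxes only.

For each feature, fix two *extreme values*, one below all thresholds and one above them. An interval that constrains the feature contains at most one of the two.

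Let $P_j$ be the operator that sets feature $j$ to a chosen extreme value. The operators $P_j$ and $1-P_j$ act on a weighted box $R$ by three rules:

1. If $R$ does not constrain $j$, then $P_j$ keeps it and $1-P_j$ deletes it.
2. If $R$ constrains $j$ and $R_j$ contains the chosen value, then $R_j$ is a ray. Here $P_j$ drops the constraint, while $1-P_j$ complements the ray and negates the weight.
3. Otherwise, $P_j$ deletes the box and $1-P_j$ keeps it.

**Algorithm 1: ReduceWidth$(\mathcal R,j,e)$**

> 1. If the list $\mathcal R$ is empty or $e<0$, return the empty list.
> 2. If $j>h$, return $\mathcal R$.
> 3. Choose the extreme value of feature $j$ that lies in fewer of the intervals $R_j$, $R\in\mathcal R$.
> 4. Concatenate and return ReduceWidth$(P_j\mathcal R,\,j+1,\,e)$ and ReduceWidth$((1-P_j)\mathcal R,\,j+1,\,e-1)$.

**Theorem 3 (Width Reduction).** Called on the leaves of $f$ with $j=1$ and $e=d$, Alg. 1 expresses $f$ as a sum of at most $N^22^{3\sqrt{d\log N}}$ weighted boxes of width at most $d$. Its running time is this bound times $\operatorname{poly}$.

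The recursion is an interval version of the Davio expansions of logic synthesis (Sasao 1993). Its analysis is in the spirit of the size–degree trade-off of Clegg, Edmonds, and Impagliazzo (1996).

## 6 Isolating a Cube

Conversely, we show that every ensemble of order $d$ can simulate a single cube of width close to $d$.

Take $U,y,y'$ from Lemma 1. For $\xi\in\{0,1\}^U$, let $g(\xi)$ be the value of $f$ on the row that equals $y'$ where $\xi_j=1$ and equals $y$ elsewhere. Then $g$ is a WDNF with at most $N$ cubes on $d$ variables.

Write $\partial_jg=g|_{\xi_j=1}-g|_{\xi_j=0}$. This operation deletes the cubes that omit $\xi_j$. In the other cubes it removes the literal and possibly changes the sign. By the choice of witnesses, $\partial_Ug\ne0$. The *volume* of a WDNF is the sum, over its cubes, of their numbers of satisfying assignments.

**Algorithm 2: IsolateCube$(g,\kappa)$**

> 1. Set $t\gets(d/\kappa)\ln N$ and $J,K\gets\emptyset$. Call a cube *narrow* if it omits more than $t$ of the current variables.
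> 2. While a narrow cube exists, choose a variable $j$ omitted by the most narrow cubes. Replace $g$ by $\partial_jg$ and add $j$ to $J$.
> 3. While some variable $j$ has two restrictions that are both nonzero functions, replace $g$ by the one of smaller volume and add $j$ to $K$.
> 4. Return $g$, $J$, $K$ and the values fixed on $K$.

**Theorem 4 (Isolation).** For every integer $\kappa\ge1$, Alg. 2 runs in $\operatorname{poly}$ time and ends with
$$|J|\le\kappa,\qquad |K|\le(d/\kappa)\ln N+\log N.$$
The returned function is $w\ne0$ times a single cube that contains every variable of $V=U\setminus(J\cup K)$.

Both steps of Alg. 2 can be simulated by changing the data, with the model left untouched. For $j\in V$, call the one of $y_j,y'_j$ that satisfies the isolated cube *good*, and call the other *bad*. Choose a set $I\subseteq V$ of $q$ *probe* features, and encode subsets of $V\setminus I$ as rows:

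- A set $A$ becomes a consumer whose bad values are exactly those in $A$.
- A set $B_i$ becomes a background row whose bad values are exactly those in $B_i\cup I$.
- Outside $V$, all rows agree. They follow $y$ outside $U$, the fixed values on $K$, and an assignment $\zeta\in\{0,1\}^J$ on $J$.

Let $M^\zeta_A$ be the resulting characteristic function for the model $f$. Let $c_i$ be the cube of Formula 1 for the sets $A$ and $B_i\cup I$. Then
$$
\begin{aligned}
\sum_\zeta(-1)^{|J|-|\zeta|}\psi_I(M_A^\zeta)
&\overset{(a)}=\psi_I\Bigl(\sum_\zeta(-1)^{|J|-|\zeta|}M_A^\zeta\Bigr)\\
&\overset{(b)}=\psi_I\Bigl(\frac wm\sum_{i=1}^mc_i\Bigr)\\
&\overset{(c)}=\frac wm\sum_{i:\,A\cap B_i=\emptyset}\omega(|A|,|B_i|).
\end{aligned}\tag{4}
$$

The steps are justified as follows:

a) The metric is linear.

b) The rows agree outside $V$, so no coalition changes those values. The signed sum therefore applies $\partial_J$ to $g$ with $K$ fixed, and Theorem 4 identifies the result.

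c) This is Formula 2.

## 7 The Equivalence

Set $W=2^{3\sqrt{d\log N}}\operatorname{poly}$. The exponential factor is polynomial in $N$ when $d=O(\log N)$, and it is $2^{o(d)}$ when $d/\log N\to\infty$.

**Theorem 5 (Equivalence).** Let $f$ be any ensemble with $N$ leaves and interaction order $d$, and let $\psi$ be any regular metric.

1. $\mathrm{BG}(f,\psi)$ reduces to at most $W$ instances of $\mathrm{DC}(d)$.
2. $\mathrm{DC}(d)$ reduces to at most $W$ instances of $\mathrm{BG}(f,\psi)$.

Both reductions are deterministic, take $(n+m)W$ additional time, and do not increase $n$ or $m$.

Thus a fast algorithm for one ensemble and one regular metric transfers, with these overheads, to every ensemble of the same order and every regular metric.

**Corollary 6.** Background Shapley values, Banzhaf values and their interaction values can be computed exactly in time
$$W\cdot\min\{\,n+m+2^d,\ (n+m)\,1.2^d\,\},$$
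whatever the depth of the trees.

## 8 The Dichotomy

**Definition 5 (Family).** A *family* is a sequence of pairs $(f_k,\psi_k)$, where $f_k$ has at least $k$ leaves and the pair can be generated in time $k^{O(1)}$. With $d_k$ the order of $f_k$ and $r_k$ the reach of $\psi_k$, define
$$\Lambda_k=\log\binom{d_k}{\le r_k},\qquad\text{where }\binom d{\le r}=\sum_{i\le r}\binom di.$$

**Theorem 7 (Dichotomy).**

1. For every ensemble and metric, $\mathrm{BG}(f,\psi)$ can be solved in $(n+m)\binom d{\le r}\operatorname{poly}$ time. In particular, a family with $\Lambda_k=O(\log k)$ is solvable in $(n+m)k^{O(1)}$ time.
2. Suppose that $\Lambda_k/\log k\to\infty$ and that the family is solvable in $(n+m)^\alpha k^{O(1)}$ time, where $\alpha\ge1$. Then, for all $c,\eta>0$, OV in dimension $c\log n$ is solvable in $O(n^{\alpha+\eta})$ time. If $\Lambda_k/\log k$ is only assumed to be unbounded, the same conclusion holds for infinitely many $n$.

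Read the OV Conjecture as a lower bound for all sufficiently large $n$. Then the two parts classify every family, and no best exponent lies strictly between 1 and 2.

A regular metric has $r\ge\lfloor d/2\rfloor-1$, so $\log\binom d{\le r}=d-O(\log(d+1))$. Table 1 lists the resulting criteria.

| Metric | Linear time | No truly subquadratic time |
|---|---|---|
| Shapley, Banzhaf, and their interaction values | $d=O(\log N)$ | otherwise |
| Bounded reach, such as partial dependence | always | never |
| Reach $r$ | $\binom d{\le r}=N^{O(1)}$ | otherwise |

*Table 1: Dependence on $n+m$, allowing a polynomial factor in the model size. The last column assumes the OV Conjecture.*

## 9 Unconditional Optimality of $2^D$

Theorem 7 leaves open whether the progress from $3^D$ to $2^D$ can continue to a smaller base. We rule this out for two classes of algorithms.

Take a tree with one nonzero leaf, of weight 1, whose path splits on $D=u+1$ distinct features, with $u$ even. Use the last feature as the probe. Consumers have violation sets $A\subseteq[u]$, and background rows have violation sets $B\cup\{D\}$ with $B\subseteq[u]$. We call $A$ and $B$ their *patterns*.

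By Formula 2, the Shapley values of the probe are obtained by multiplying the vector of background frequencies by the matrix
$$G[A,B]=\omega(|A|,|B|)\cdot\mathbf 1[A\cap B=\emptyset].$$

In a *linear circuit*, each gate computes a real linear combination of at most two earlier nodes, and the outputs are sinks. The weight of a path is the product of its coefficients. Longer sums are written as balanced trees of gates.

**Definition 6 (Pattern Circuit).** A *pattern circuit* is a linear circuit of any size and depth that computes $G$. On given datasets, a gate is *live* if it lies on a path from a pattern that occurs in the background to a pattern that occurs among the consumers. Only live gates are charged.

For a wire $e$, let $G_e[A,B]$ be the total weight of the paths from $B$ to $A$ through $e$. The circuit has *amplification* at most $\Gamma$ if
$$|G_e[A,B]|\le\Gamma\,\omega(|A|,|B|)\quad\text{for every wire } e \text{ whenever } |A|+|B|\le u.$$

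On this instance, Woodelf, Woodelf-HD and algorithms based on rectangle partitions use only paths of positive weight, so their amplification is at most 1. The definition also permits subtraction.

**Theorem 8.** Let $1\le t\le u/6$ be an integer. For every pattern circuit of amplification at most $2^t$, there are datasets with $n=m=2^{u-2t}$ on which the number of live gates is at least
$$\frac{2^{\,u-36t^2/u}}{12(u+1)^2}.$$

With $t=\delta u/2$, the data have $2^{(1-\delta)u}$ rows, while the work is at least $2^{(1-9\delta^2)u}/\operatorname{poly}(u)$. This is polynomially superlinear for every $0<\delta<1/9$.

The second class forbids subtraction, but allows the circuit to be built for the given datasets at no cost. Such a circuit has one input for the weight of each background row and one output for each consumer. It must be correct for all input weights.

**Theorem 9.** Let $u$ be sufficiently large and $1\le a\le u/2$. There are datasets with $n=m=\bigl\lceil\binom ua/\binom{u/2}a\bigr\rceil$ on which every such circuit with positive coefficients has at least $\bigl(\binom{2a}a-1\bigr)/u^2$ wires.

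To interpret this bound, put $a=su$ and let $H$ be the binary entropy. Then $n=2^{(\nu(s)+o(1))u}$ with $\nu(s)=H(s)-H(2s)/2$, and the bound is $2^{(2s-o(1))u}$.

The derivative $\nu'(s)=\log\frac{2-2s}{1-2s}$ is strictly increasing, while $\nu(0)=0$ and $\nu(1/2)=1$. Hence $\nu(s)<2s$ for $0<s<1/2$, and the bound is again polynomially superlinear. As $s\to0$ it approaches $n^{2}$.

Taking $\delta$ near 0, or $s$ near $1/2$, shows that neither class achieves $(n+m+c^D)\operatorname{poly}(D)$ for any $c<2$.

Theorem 8 combines a cut through the circuit with the spectral method for bounded coefficients (Lokam 2001). Ye (2026) proves bounded-coefficient lower bounds for disjointness at depth two. Theorem 9 uses Nechiporuk's rectangle argument (see Jukna and Sergeev 2013). The same binomial ratios occur in the bounds for rectangle covers of Alman and Li (2025) and Yao, Wang, and Liu (2026).

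## 10 Conclusion

The cost of exact Background SHAP on a tree ensemble is governed by its interaction order. Up to the overhead $W$, every ensemble of order $d$ is exactly as hard as counting disjoint sets in dimension $d$. Under the OV Conjecture, linear time is possible precisely at logarithmic order, so the depth-free running time of Path-Dependent SHAP has no Background counterpart.

Two questions remain open. The first is whether $W$ can be made polynomial. The second is whether the base 2 is optimal for unrestricted algorithms.

## References

Abboud, A.; Williams, R.; and Yu, H. 2015. More Applications of the Polynomial Method to Algorithm Design. *SODA*.

Alman, J.; and Li, B. 2025. Kronecker Powers, Orthogonal Vectors, and Asymptotic Spectra. arXiv:2509.14489.

Björklund, A.; Husfeldt, T.; Kaski, P.; and Koivisto, M. 2010. Trimmed Moebius Inversion and Graphs of Bounded Degree. *Theory of Computing Systems* 47.

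Chukhin, N. 2026. Exhaustive Search Is Hard to Beat in Constant Depth for Hyperclique and Orthogonal Vectors. arXiv:2611.06231.

Clegg, M.; Edmonds, J.; and Impagliazzo, R. 1996. Using the Groebner Basis Algorithm to Find Proofs of Unsatisfiability. *STOC*.

Dubey, P.; Neyman, A.; and Weber, R. J. 1981. Value Theory without Efficiency. *Mathematics of Operations Research* 6.

Fujimoto, K.; Kojadinovic, I.; and Marichal, J.-L. 2006. Axiomatic Characterizations of Probabilistic and Cardinal-Probabilistic Interaction Indices. *Games and Economic Behavior* 55.

Gorji, A.; Amrollahi, A.; and Krause, A. 2025. SHAP Values via Sparse Fourier Representation. *NeurIPS*.

Ieong, S.; and Shoham, Y. 2005. Marginal Contribution Nets. *ACM EC*.

Jukna, S.; and Sergeev, I. 2013. Complexity of Linear Boolean Operators. *Foundations and Trends in Theoretical Computer Science* 9.

Lokam, S. V. 2001. Spectral Methods for Matrix Rigidity with Applications to Size–Depth Trade-offs and Communication Complexity. *JCSS* 63.

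Lovász, L. 1979. On the Shannon Capacity of a Graph. *IEEE Transactions on Information Theory* 25.

Lundberg, S. M.; et al. 2020. From Local Explanations to Global Understanding with Explainable AI for Trees. *Nature Machine Intelligence* 2.

Nadel, A.; and Wettenstein, R. 2026. From Decision Trees to Boolean Logic: A Fast and Unified SHAP Algorithm. *AAAI*. arXiv:2511.09376.

Sasao, T. 1993. AND-EXOR Expressions and Their Optimization. In *Logic Synthesis and Optimization*. Kluwer.

Uribarri, G.; and Matakos, A. 2026. The Price of Exact Shapley Values: Lower Bounds by Interaction Order, Deterministic Rules, and ArraySHAP. arXiv:2612.00325.

Wettenstein, R.; Nadel, A.; and Boker, U. 2026. WOODELF-HD: Efficient Background SHAP for High-Depth Decision Trees. arXiv:2604.10569.

Williams, R. 2005. A New Algorithm for Optimal 2-Constraint Satisfaction and Its Implications. *Theoretical Computer Science* 348.

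Yao, Z.; Wang, Z.; and Liu, S. 2026. Deterministic Algorithms for Orthogonal Vectors via a Tradeoff Between Gate Count and Degree. arXiv:2612.21252.

Ye, L. 2026. New Perspectives on Depth-2 Linear Circuits. arXiv:2612.05835.

Yu, P.; Xu, C.; Bifet, A.; and Read, J. 2022. Linear TreeShap. *NeurIPS*.

Zern, A.; Broelemann, K.; and Kasneci, G. 2023. Interventional SHAP Values and Interaction Values for Piecewise Linear Regression Trees. *AAAI*.

## Appendix A: Structural Results, with Correctness Proofs

**Proof of Lemma 1.** For each feature $j$, let $\Theta_j$ contain one point from each interval cut out by its thresholds. It suffices to consider witnesses in $\Theta=\prod_j\Theta_j$.

Put $\alpha_{\ell j}=\mathbf 1_{R^\ell_j}(y_j)$ and $\beta_{\ell j}=\mathbf 1_{R^\ell_j}(y'_j)-\alpha_{\ell j}$. By Formula 3, for a formal variable $Y$,
$$\sum_U\sum_{y,y'\in\Theta}\Delta_Uf(y,y')^2\,Y^{|U|}=\sum_{\ell,\ell'}w_\ell w_{\ell'}\prod_{j=1}^h\ \sum_{y_j,y'_j\in\Theta_j}\bigl(\alpha_{\ell j}\alpha_{\ell'j}+Y\beta_{\ell j}\beta_{\ell'j}\bigr).$$
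The right side is computable in $\operatorname{poly}$ time. The left side has no cancellations, so its degree is $d$.

Now go through the features, and fix for each one the values $y_j,y'_j$ and whether $j\in U$. The same formula computes the sum over all completions of these choices. At each feature, keep a choice for which the coefficient of $Y^d$ stays positive. ∎

**Proof of Lemma 2.** We may assume that $U$ is maximal under inclusion. Fix the coordinates of its witnesses on $U$, and regard $\Delta_Uf$ as a function of the coordinates of $y$ outside $U$.

Changing one such coordinate $j$ changes this function by a mixed difference on $U\cup\{j\}$, which is zero by maximality. The function is therefore a nonzero constant.

Set each outside coordinate independently to a uniformly random extreme value. By Formula 3, only boxes that constrain all of $U$ can contribute. If such a box has width greater than $|U|+\log N$, it contributes with probability less than $1/N$. So for some choice none of these wide boxes contributes. The sum is still nonzero, and hence some box of width at most $|U|+\log N$ constrains all of $U$. ∎

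**Proof of Theorem 3.**

*Correctness.* Every split uses the identity $F=P_jF+(1-P_j)F$. At a recursive call, let $Q$ be the set of features at which the branch $1-P_j$ was taken, so that $e=d-|Q|$.

Every value of the function represented at that call is a mixed difference of $f$ on $Q$. If $e<0$, this function is identically zero and may be discarded. A box returned in line 2 constrains only features of $Q$, so its width is at most $d$.

*Size.* For a list of $s\ge1$ boxes and $e\ge0$, define
$$\lambda(s)=\lfloor\log_{5/3}s\rfloor,\qquad \Phi(s,e)=s^2\binom{e+\lambda(s)}e.$$
Set $\Phi=0$ if $s=0$ or $e<0$.

Suppose that rules 1, 2 and 3 apply to $\alpha$, $\beta$ and $\gamma$ boxes respectively, so that $s=\alpha+\beta+\gamma$. The choice in line 3 ensures $\beta\le\gamma$. We claim that
$$\Phi(\alpha+\beta,e)+\Phi(\beta+\gamma,e-1)\le\Phi(s,e).$$
There are two cases:

1. $\beta\le2\alpha$. Then $(\alpha+\beta)^2+(\beta+\gamma)^2=s^2+\beta^2-2\alpha\gamma\le s^2$. Neither binomial factor on the left exceeds the one on the right.
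2. $\beta>2\alpha$. Then $1\le\alpha+\beta<\frac32\gamma$, so $\alpha+\beta<\frac35s$. With $\lambda=\lambda(s)$, this gives $\lambda(\alpha+\beta)\le\lambda-1$. The left side is at most
$$s^2\left[\binom{e+\lambda-1}e+\binom{e+\lambda-1}{e-1}\right]=s^2\binom{e+\lambda}e.$$

Since $s\le\Phi(s,e)$, the undiscarded lists at each level hold at most $\Phi(N,d)$ boxes in total. This bounds the output size and, up to $\operatorname{poly}$, the time.

Finally, take $\lambda=\lambda(N)\le1.36\log N$. The inequality $H(p)\le2\sqrt{p(1-p)}$ gives
$$\binom{d+\lambda}d\le2^{2\sqrt{d\lambda}}\le2^{3\sqrt{d\log N}}.\qquad∎$$

**Proof of Theorem 4.** A cube that survives $\partial_j$ omits the same variables as before, so line 2 creates no new narrow cubes.

Each narrow cube omits more than $t$ of at most $d$ variables. By averaging, each iteration deletes more than a fraction $t/d$ of the narrow cubes. After $\kappa$ iterations, fewer than $N\exp(-\kappa t/d)=1$ would remain. Hence $|J|\le\kappa$.

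After line 2, the volume is at most $N2^t$. The function is nonzero, because $\partial_{U\setminus J}\partial_Jg=\partial_Ug\ne0$.

When a variable is fixed, we delete the falsified cubes. The volumes of the two restrictions then add up to the current volume, so each iteration of line 3 at least halves it. The function stays nonzero, so the volume stays at least 1. Hence $|K|\le t+\log N$.

At termination, no two points of the support differ in any variable. The support is therefore a single point, which is the required cube.

For the running time, a WDNF $g$ is zero exactly when $\sum_\xi g(\xi)^2=0$. This sum is computable in $\operatorname{poly}$ time by counting the common satisfying assignments of each pair of cubes. ∎

## Appendix B: The Equivalence, with Correctness Proofs

**Proof of Theorem 5, part 1.** Apply Lemma 1 and Theorem 3. By linearity, we may treat each resulting box separately. Its violation sets lie in a universe of at most $d$ features, and only sets $I$ inside this universe receive a nonzero value.

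For each such $I$, group the background rows by the pair $(B\cap I,|B\setminus I|)$. Solve one instance of $\mathrm{DC}(d)$ per group. By Formula 2, all rows of a group that are disjoint from a given $A$ contribute the same known amount. Thus the counts determine $\psi_I$. This takes $O(d^{q+1})$ calls per box. ∎

**Proof of Theorem 5, part 2.** Apply Theorem 4 with $\kappa=\lceil\sqrt{d\ln N}\rceil$. Then
$$|J|\le\sqrt{d\ln N}+1,\qquad |K|\le\sqrt{d\ln N}+\log N.$$

If $|V|<q$, then $2^d\le2^{|J|+|K|+q}\le W$. In that case, compare each $A$ directly with each distinct $B$.

Otherwise choose the probes $I\subseteq V$, and identify $|V|-q$ elements of $[d]$ with $V\setminus I$. Let $E$ be the set of the other $|J|+|K|+q$ elements. Group the sets $B$ by the pair $(B\cap E,|B\setminus E|)$.

For each nonempty group, of size $m'$, apply Formula 4 to the sets with $E$ removed. For every $A$, this yields
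$$\frac w{m'}\,\omega(a,b)\cdot\#\{B\text{ in the group}:A\cap B\subseteq E\},$$
where $a=|A\setminus E|$ and $b=|B\setminus E|$.

If $a+b>|V|-q$, the count is zero. Otherwise regularity gives $\omega(a,b)>0$, and we recover the count by division. Summing the counts of the groups whose common set $B\cap E$ misses $A$ gives the answer for $A$.

The number of calls is at most
$$2^{|J|}\cdot2^{|E|}(d+1)\le16N(d+1)\,2^{3\sqrt{d\ln N}}\le W.\qquad∎$$

**Proof of Corollary 6.** The first bound follows from part 1 of Theorem 5 and the subset-sum table.

For the second, we use Theorem 1.1 of Ye (2026). It states that the disjoint pairs of subsets of $[e]$ can be partitioned into rectangles so that each set, on either side, belongs to at most $2^{(0.26265+o(1))e}$ rectangles.

Fix a constant $e$ for which this is at most $1.1999^e$, and take the product partition over $\lceil d/e\rceil$ blocks. Each $B$ increments a counter for each of its rectangles. Each $A$ then sums the counters of its own rectangles. Storing the nonzero counters in a trie solves $\mathrm{DC}(d)$ in $O((n+m)1.2^d)$ time. ∎

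## Appendix C: The Dichotomy, with Correctness Proofs

**Proof of Theorem 7, part 1.** Let $\mathcal U$ consist of the sets of at most $r+q$ features that are all constrained by one leaf of width at most $d+\log N$. This collection is closed under subsets. By Lemma 2, it contains every interacting set of size at most $r+q$. Its size satisfies
$$|\mathcal U|\le N^2\binom d{\le r+q}\le N^2(d+1)^q\binom d{\le r}.$$

For a fixed coalition $S$,
$$M_x(S)=\sum_\ell w_\ell\,\mathbf 1[x_S\in R^\ell_S]\cdot\frac1m\sum_i\mathbf 1[z^i_{\bar S}\in R^\ell_{\bar S}].$$
The last factor does not depend on $x$. So we can evaluate $M_x(S)$ for all consumers in $(n+m)\operatorname{poly}$ time, and we do this for every $S\in\mathcal U$.

Next compute the Möbius coefficients $\mu_x(U)=\Delta_UM_x(\emptyset)$ for $U\in\mathcal U$. Taking differences one feature at a time stays inside $\mathcal U$ and costs $h|\mathcal U|$ operations per consumer (Björklund et al. 2010). Since $\mu_x(U)=\frac1m\sum_i\Delta_Uf(z^i,x)$, it vanishes unless $U$ is interacting.

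From $M_x(S)=\sum_{U\subseteq S}\mu_x(U)$ we obtain
$$\sum_{S\subseteq[h]\setminus I,\ |S|=s}\Delta_IM_x(S)=\sum_{U\supseteq I,\ |U|\le s+q}\binom{h-|U|}{s+q-|U|}\mu_x(U).$$
For $s\le r$, every nonzero term on the right is known.

Every other size $s$ with $p_s>0$ satisfies $h-q-s\le r$. For these sizes, repeat the computation with the game $M'_x(S)=M_x([h]\setminus S)$. Its Möbius coefficients are averages of $\Delta_Uf(x,z^i)$, so they also vanish on non-interacting sets. Moreover,
$$\Delta_IM_x(S)=(-1)^q\Delta_IM'_x([h]\setminus(I\cup S)).$$
Weighting the sum for each size $s$ by $p_s$ gives all the values $\psi_I$. ∎

**Lemma 10.** Let $\Lambda=\log\binom d{\le r}\ge16\log N$. Then OV with $n$ vectors per side, in dimension at most $\Lambda/16$, reduces in $n\operatorname{poly}$ time to at most $2N^3$ instances of $\mathrm{BG}(f,\psi)$ with $m=n$.

*Proof.* The assumption gives $r\ge1$ and $d\ge\Lambda\ge16\log N\ge16$. Apply Theorem 4 with $\kappa=\lceil4\ln N\rceil$. Then $2^{|J|}\le2N^3$ and
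$$|V|\ge\tfrac34d-4\log N-1\ge\tfrac14d+q.$$

Put $b=\min(r,\lfloor d/16\rfloor)$ and $v=\lfloor\log(d/(4b))\rfloor\ge2$. We check that $bv\ge\Lambda/16$:

1. If $b=r$, then $\Lambda\le r\log(\mathrm ed/r)\le r(v+5)\le4bv$.
2. Otherwise, $bv\ge2\lfloor d/16\rfloor\ge d/16\ge\Lambda/16$.

We now use the standard block encoding. Pad the vectors with zeros, and cut them into $b$ blocks of $v$ bits. The new universe consists of all pairs of a block index and a $v$-bit string. It has $b2^v\le d/4$ elements, so it fits in $V\setminus I$.

A vector on the first side becomes the set of its own $b$ blocks. A vector on the second side becomes the set of all pairs whose string is not orthogonal to its corresponding block. Two such sets are disjoint exactly when the vectors are orthogonal.

Choose $s$ with $p_s>0$ and $\min(s,h-q-s)=r$. If $s=r$, use the first side as the background. Otherwise use it as the consumers. First-side sets have size at most $r$, and second-side sets have size at most $d/4\le(h-q)/2$. In both cases,
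$$|B|\le s\le h-q-|A|.$$
Hence $\omega(|A|,|B|)>0$ for every pair. Formula 4 is therefore nonzero exactly when $A$ has a disjoint partner. ∎

**Proof of Theorem 7, part 2.** Given $n$ vectors of dimension $c\log n$, generate the pair $(f_k,\psi_k)$ for $k=\lceil n^\gamma\rceil$. Choose the constant $0<\gamma<1$ so small that all factors polynomial in $k$ and $\log n$ multiply to $O(n^\eta)$. These include the number of calls and the cost of exact arithmetic.

We have $\log N=O(\log k)$ and $\log n\le\gamma^{-1}\log k$. So once $\Lambda_k/\log k$ exceeds a suitable constant, Lemma 10 applies and solves the instance in $O(n^{\alpha+\eta})$ time.

If the ratio tends to infinity, this happens for all large $n$. If it is unbounded, it happens for infinitely many $n$, because $k$ takes every large integer value. For a randomized algorithm, repeat each call $O(\log N)$ times and take the most frequent answer. ∎

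## Appendix D: Unconditional Lower Bounds, with Correctness Proofs

**Proof of Theorem 8.** Let $a=u/2-t$, and consider only the inputs and outputs whose patterns have size $a$. Restrict $G$ and every $G_e$ to these patterns, and divide them by $\omega(a,a)$. Then $G$ is the adjacency matrix of a Kneser graph. Each $G_e$ has rank at most one and entries of absolute value at most $2^t$.

*The spectrum.* For $0\le j\le a$, the matrix $G$ has the eigenvalue $(-1)^j\binom{u-a-j}{a-j}$ with multiplicity $\binom uj-\binom u{j-1}$ (Lovász 1979). Its absolute value is $\binom{u/2+t-j}{2t}$. Taking all $j\le u/2-3t$ shows that $G$ has at least $\rho$ singular values of size at least $\sigma$, where
$$\rho=\binom u{u/2-3t}\ge\frac{2^{u-36t^2/u}}{u+1},\qquad\sigma=\binom{4t}{2t}\ge\frac{2^{4t}}{u+1}.$$
The bound on $\rho$ uses $H(p)\ge4p(1-p)$.

*The cut.* Let $\tau=4^t$. For a node $v$, let $\operatorname{in}(v)$ count the inputs that reach it, and let $\operatorname{out}(v)$ count the outputs it reaches.

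Along any path, $\operatorname{in}$ is nondecreasing. It equals 1 at an input, and it is at least $\binom{u-a}a\ge\sigma\ge\tau$ at an output. Call a wire $e=(v',v)$ a *cut wire* if $\operatorname{in}(v')<\tau\le\operatorname{in}(v)$, and write $o_e=\operatorname{out}(v)$. Every input–output path contains exactly one cut wire, so
$$G=\sum_{e\text{ cut}}G_e.$$

*Random data.* Draw $2^{u-2t}$ consumer patterns and as many background patterns, independently and uniformly among the sets of size $a$. On either side, any given collection of $k$ patterns is hit with probability at least
$$1-\exp(-k/\tau)\ge0.63\min(1,k/\tau).$$
The head of a cut wire $e$ is therefore live with probability at least $\frac13\min(1,o_e/\tau)$.

Let $C$ be the expected number of live gates. Each gate is the head of at most two wires, so
$$\sum_{e\text{ cut}}\min(1,o_e/\tau)\le6C. \tag{5}$$

*Comparing norms.* Write $G=G'+G''$, where $G'$ collects the cut wires with $o_e\ge\tau$. By Formula 5, $G'$ has rank at most $6C$.

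Each remaining $G_e$ has rank at most one and at most $\tau o_e$ nonzero entries. Its nuclear norm, the sum of its singular values, is thus at most $2^t\sqrt{\tau o_e}\le2^t\sqrt\tau\,o_e$. By Formula 5,
$$\|G''\|_*\le2^t\sqrt\tau\cdot6C\tau=6C\,2^{4t}.$$

If $6C>\rho/2$, then $C>\rho/12$. Otherwise, Weyl's inequality shows that $G''=G-G'$ has at least $\rho/2$ singular values of size at least $\sigma$. Then $6C\,2^{4t}\ge\rho\sigma/2$.

In both cases $C\ge\rho/(12(u+1))$. Some choice of the datasets attains the expectation. ∎

**Proof of Theorem 9.** Draw $n$ patterns for each side, independently and uniformly among the sets of size $a$.

Call the outcome *bad* if some set $Q$ of size $u/2$ contains at least $u$ of the patterns drawn for one side, counted with multiplicity. A pattern lies in a fixed $Q$ with probability $p=\binom{u/2}a/\binom ua$, and $np\le2$. The probability of a bad outcome is therefore at most
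$$2\cdot2^u\binom nu p^u\le\frac{2\cdot4^u}{u!}.$$

The expected number of disjoint pairs is
$$n^2\,\frac{\binom{u-a}a}{\binom ua}\ \ge\ \frac{\binom ua\binom{u-a}a}{\binom{u/2}a^2}\ =\ \binom{2a}a\frac{\binom u{2a}}{\binom{u/2}a^2}\ \ge\ \binom{2a}a,$$
where the last step follows from Vandermonde's identity. Since $n^2\le4^u$, bad outcomes contribute less than 1 to this expectation when $u$ is large. Fix an outcome that is not bad and has at least $\binom{2a}a-1$ disjoint pairs.

With positive coefficients, an input reaches an output exactly when their patterns are disjoint. Consider a node $v$. The union of the patterns that reach $v$ is disjoint from the union of the patterns that $v$ reaches, so one of the two unions has at most $u/2$ elements. Because the outcome is not bad, $\operatorname{in}(v)<u$ or $\operatorname{out}(v)<u$.

For each disjoint pair, choose a path between its input and its output. Charge the pair to the first wire $(v',v)$ on this path with $\operatorname{out}(v)<u$. Such a wire exists because outputs are sinks.

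Either $v'$ is an input or $\operatorname{out}(v')\ge u$. In both cases $\operatorname{in}(v')<u$. Each wire is therefore charged by fewer than $u^2$ pairs, which proves the bound. ∎
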